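\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Jeffreys Prior Loses at Most Half a Bit per Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prediction with Jeffreys prior is asymptotically minimax in an exponential
family as long as the sample average stays away from the boundary of the
mean value range. We determine how much can be lost when no restriction is
put on the data. For every regular exponential family we give an explicit
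bound on the conditional regret that holds for all sequences and all sample
sizes, also when the prior is improper. The bound shows that the asymptotic
loss against the minimax regret is at most half a bit per parameter. This
constant is optimal in every dimension, and it is attained by the
Krichevsky--Trofimov predictor. The proof rests on a sharp integral
inequality for Poisson models.
\end{abstract}

\section{Introduction}

A code that is used online should not depend on when the data will stop. The
normalized maximum likelihood distribution, which has minimax regret, usually
does. Harremo\"es \cite{Har} proposed to base the minimum description length
(MDL) principle on predictors that are exchangeable and can be extended to
longer sequences, and showed that this leads to Jeffreys prior. His main
theorem describes the regret of the resulting predictor $Q_J$ in an
exponential family of dimension $d$. If an initial string $x^m$ makes the
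conditional Jeffreys integral $J|x^m$ finite, and the sample averages converge
to an interior point of the mean value range, then
\begin{equation}\label{eq:old}
REG_{Q_J}(x^n|x^m)=\frac d2\ln\frac n\tau+\ln(J|x^m)+o(1),
\end{equation}
where $\tau=2\pi$. This is the conditional form of the classical asymptotics
for compact parameter sets \cite{CB,Ris,Gru}.

Formula (\ref{eq:old}) has two limitations. It says nothing about a given
sample size, and it covers only some sequences, whereas regret is a worst case
criterion. At the boundary the formula is false. For the multinomial family
$Q_J$ is the Krichevsky--Trofimov predictor \cite{KT}, and on a constant
sequence its regret exceeds (\ref{eq:old}) by $d/2$ bits \cite{XB}.

Earlier work has mostly dealt with the boundary by changing the prior. Xie and
Barron \cite{XB} did so for the multinomial family, with priors that depend on
the sample size. Watanabe and Roos \cite{WR} showed that for this family such a
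dependence cannot be avoided. Takeuchi and Barron \cite{TB} treat exponential
families of any dimension on compact parameter sets, and use a modified prior
to reach the full parameter space in dimension one. The finiteness of the
minimax regret is studied in \cite{GH}, and the one-dimensional families in
which $Q_J$ loses nothing at all are classified in \cite{BGHHK}. These results
do not tell how large the loss of Jeffreys prior itself can be.

We show that the multinomial family is asymptotically the worst case. In every
regular exponential family, for every $n$ and every sequence,
\begin{equation}\label{eq:new}
REG_{Q_J}(x^n|x^m)\le\frac d2\ln\frac n\tau+\ln(J|x^m)
+\frac d2\left(\ln2+\frac1{\sqrt n}+\frac{d+2}{4n}\right).
\end{equation}
The main point is the constant $\ln 2$, which cannot be lowered for any $d$.

The proof uses complex analysis. The idea of turning a Lelong type mass
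estimate into a sharp inequality for real volumes, by a suitable conformal
map, is borrowed from the recent proofs of the symmetric Mahler conjecture
\cite{OA1,OA2}. Conformal maps whose real part has a prescribed boundary
distribution were studied by Gross \cite{Gro}. Our problem has no symmetry,
and we need a continuum of maps with harmonic weights. No result from
\cite{OA1,OA2,Gro} is used.

Section \ref{sec:pre} fixes the notation. Section \ref{sec:poi} states the
inequality for Poisson models, and Section \ref{sec:jef} applies it to Jeffreys
prior in a general family. A short discussion follows. The proofs are collected
in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Regular exponential families}

Let $P_0$ be a probability measure on $\R^d$ that is not concentrated on an
affine hyperplane. We write $\beta x$ for the scalar product and put
\[
Z(\beta)=\int\e^{\beta x}\dd P_0(x),\qquad
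\Theta=\{\beta\mid Z(\beta)<\infty\},\qquad
p_\beta(x)=\frac{\e^{\beta x}}{Z(\beta)}.
\]
The distributions $P_\beta=p_\beta P_0$, $\beta\in\Theta$, form the exponential
family based on $P_0$. Its Fisher information $I_\beta$ is the Hessian of
$\ln Z$. The family is \emph{regular} if $\Theta$ is open. All families with
bounded support are regular, and so are the Gaussian, Poisson and Gamma
families. In a regular family the mean value is a diffeomorphism from $\Theta$
onto the interior $M$ of the convex support of $P_0$ \cite{BN}. The element
with mean $x$ is denoted $P^x$, and its parameter maximizes $p_\beta(x)$.

\subsection{The conditional Jeffreys integral}

Put $\hat p(x)=\sup_\beta p_\beta(x)$, and call $x$ \emph{admissible} if
$\hat p(x)<\infty$. All points of $M$ are admissible, and all admissible points
lie in the closure of $M$. For admissible $x$ and real $n>0$ we define
\[
J_n(x)=\int_\Theta\left(\frac{p_\beta(x)}{\hat p(x)}\right)^n
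(\det I_\beta)^{1/2}\dd\beta .
\]
For $x\in M$ the first factor equals $\exp(-nD(P^x\Vert P_\beta))$. A sequence
$x^n=(x_1,\dots,x_n)$ with average $\bar x$ has maximal likelihood
$\hat p(x^n)=\hat p(\bar x)^n$, and its \emph{conditional Jeffreys integral} is
$J|x^n=J_n(\bar x)$. For the empty sequence these quantities are $1$ and
$J=\int(\det I_\beta)^{1/2}\dd\beta$. Regret is defined only when the maximal
likelihood is finite, so by a sequence we mean a sequence in the support of
$P_0$ with admissible average.

\begin{example}\label{ex:KT}
In the multinomial family with $d+1$ symbols Jeffreys prior is a Dirichlet
distribution with all parameters equal to $1/2$. At a vertex of the simplex
$J_n$ takes the value
\[
K_{n,d}=\frac{\pi^{d/2}\,\Gamma\left(n+\frac12\right)}
{\Gamma\left(n+\frac{d+1}2\right)}=\left(\frac\pi n\right)^{d/2}(1+o(1)).
\]
At an interior point the Laplace approximation gives $(\tau/n)^{d/2}(1+o(1))$
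instead.
\end{example}

\subsection{Conditional regret}

Fix an initial sequence $x^m$, $m\ge0$. Let $Q(x^n|x^m)$ be a probability
density for the remaining $n-m$ outcomes with respect to $P_0^{n-m}$. Its
regret is
\[
REG_Q(x^n|x^m)=\ln\frac{\hat p(x^n)}{Q(x^n|x^m)}-\ln\hat p(x^m).
\]
The first term is the regret-2 of \cite{Gru,Har}. The second depends neither on
$Q$ nor on the continuation, and it gives the normalization in which
(\ref{eq:old}) holds. The \emph{minimax regret} is
\[
C_n(x^m)=\inf_Q\sup_{x^n}REG_Q(x^n|x^m),
\]
where $x^n$ runs over the extensions of $x^m$. Here $Q$ may depend on $n$ and
need not be exchangeable.

If $J|x^m<\infty$, then Jeffreys prior has a proper posterior, and $Q_J$
denotes the corresponding mixture. Directly from the definitions,
\begin{equation}\label{eq:reg}
REG_{Q_J}(x^n|x^m)=\ln(J|x^m)-\ln(J|x^n).
\end{equation}
Our task is therefore to bound $J_n(x)$ from below.

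\section{An inequality for Poisson models}\label{sec:poi}

The divergence from a Poisson process with intensity $\nu$ to the process with
intensity $\e^{\theta x}\nu$ is $\int(\e^{\theta x}-1-\theta x)\dd\nu(x)$, and
its Hessian is the Fisher information. The next theorem bounds the conditional
Jeffreys integral of any such model. We allow a Gaussian part as well.

\begin{thm}\label{thm:poi}
Let $A$ be a positive semidefinite $k\times k$ matrix, let $\nu$ be a measure
on $\R^k\setminus\{0\}$, and put
\[
f(\theta)=\tfrac12\,\theta\cdot A\theta
+\int\left(\e^{\theta x}-1-\theta x\right)\dd\nu(x).
\]
Assume that $\Omega=\{f<\infty\}$ is open and that the Hessian $f''(0)$ is
positive definite. Then
\[
\int_\Omega\e^{-f(\theta)}\left(\det f''(\theta)\right)^{1/2}\dd\theta
\ge\pi^{k/2}.
\]
\end{thm}

The constant is optimal. If $A=0$ and $\nu$ has mass $\varepsilon$ at each of
the $k$ basis vectors, the integral equals
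$\left(\Gamma(\varepsilon+\frac12)(\e/\varepsilon)^\varepsilon\right)^k$, which
tends to $\pi^{k/2}$ as $\varepsilon\to0$. For infinitely divisible families
the theorem gives the exact worst case at each sample size.

\begin{cor}\label{cor:id}
In a regular exponential family of infinitely divisible distributions,
$J_n(x)\ge(\pi/n)^{d/2}$ for all $n>0$ and all admissible $x$. Equality holds
for $d$ independent Poisson variables at $x=0$.
\end{cor}

\section{Jeffreys prior}\label{sec:jef}

\subsection{A bound for all sequences}

Any exponential family becomes a Poisson model when the sample size is given a
Poisson distribution with unknown mean. This familiar device adds one
parameter, and it leads to the following comparison with Example \ref{ex:KT}.

\begin{thm}\label{thm:KT}
In a regular exponential family of dimension $d$, for all $n>0$ and all
admissible $x$,
\[
J_n(x)\ge\frac{\pi^{(d+1)/2}\,(n/\e)^n}{\Gamma\left(n+\frac{d+1}2\right)}
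\ge\frac{K_{n,d}}{\sqrt2}.
\]
\end{thm}

Thus, for each $n$ and $d$, the infimum of $J_n(x)$ over all families and all
data lies between $K_{n,d}/\sqrt2$ and $K_{n,d}$. The factor $\sqrt2$ does not
depend on the dimension. We can therefore share it among many independent
copies of the family, and this gives our main result.

\begin{thm}\label{thm:main}
Consider a regular exponential family of dimension $d$ and an initial sequence
with $J|x^m<\infty$. Then Inequality (\ref{eq:new}) holds for every $n>m$ and
every extension $x^n$ of $x^m$.
\end{thm}

\subsection{Optimality of half a bit}

We can now compare Jeffreys prior with the best predictor that knows the sample
size in advance.

\begin{cor}\label{cor:half}
Under the conditions of Theorem \ref{thm:main},
\[
\limsup_{n\to\infty}\left(\sup_{x^n}REG_{Q_J}(x^n|x^m)-C_n(x^m)\right)
\le\frac d2\ln2 .
\]
For every $d$ equality holds for the multinomial family with $m=0$.
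\end{cor}

\subsection{Is regularity needed?}

Without regularity the regret of $Q_J$ may be unbounded for a fixed sample
size.

\begin{example}
Let $P_0$ have density $3(1+x)^{-4}$ on $x\ge0$. Then $\Theta=(-\infty,0]$, the
Fisher information is bounded, and $Z(\beta)\ge c/(1+|\beta|)$ for some $c>0$.
Since $\hat p\ge p_0=1$, the integral $J_n(x)$ is at most a constant times
$\int_{-\infty}^0\e^{n\beta x}(1+|\beta|)^n\dd\beta$. Hence $J|x^1<\infty$ when
$x_1>0$, while $J_n(x)\to0$ as $x\to\infty$. By (\ref{eq:reg}) the worst case
regret is infinite for every $n>1$.
\end{example}

\section{Discussion}

An extendable and exchangeable predictor cannot in general match one that is
tuned to the sample size. Corollary \ref{cor:half} gives the exact worst case
price of using Jeffreys prior. Half a bit per parameter is enough whatever the
shape of the convex support, whether the family is discrete or continuous, and
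whether or not the prior is proper.

We have not been able to remove the factor $\sqrt2$ in Theorem \ref{thm:KT} for
finite $n$. It is natural to conjecture that $J_n(x)\ge K_{n,d}$ always holds,
so that the Krichevsky--Trofimov predictor is the worst case at every sample
size. Corollary \ref{cor:id} is the corresponding statement for infinitely
divisible families.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:poi}}

By a \emph{cut-off} we mean a smooth non-increasing function
$g:\R\to[0,\infty)$ that vanishes on some interval $[\ell_0,\infty)$. Put
\[
E(g)=\int_0^\infty g(\ell)\frac{\ell^{k-1}}{(k-1)!}\dd\ell,\qquad
L(g)=\int_\Omega\int_{\R^k}g\left(f(\theta)+|s|^2\right)\dd s\,
\left(\det f''(\theta)\right)^{1/2}\dd\theta .
\]
We shall prove that every cut-off satisfies
\begin{equation}\label{eq:local}
L(g)\ge\pi^kE(g).
\end{equation}
The theorem follows when $g(\ell)$ increases to $\e^{-\ell}$, because the
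integral over $s$ then gives a factor $\pi^{k/2}$ and $E(g)\to1$.

Until the last paragraph of the proof we assume that $A=0$ and that $\nu$ is
finite, with a compact support that spans $\R^k$. We identify $z=v+iw\in\C$
with $(v,w)\in\R^2$. For $\zeta=\theta+i\varphi\in\C^k$ we write
$x\zeta=x\theta+ix\varphi$. To two real functions $h,\sigma$ on $\C$ we
associate
\[
H(\zeta)=\int h(x\zeta)\dd\nu(x),\qquad
S(\zeta)=\int\sigma(x\zeta)\,xx^T\dd\nu(x),\qquad
N_g(h,\sigma)=\int g(H)\det S\dd\theta\dd\varphi .
\]
If $h\ge0$ and $h(z)\to\infty$ as $|z|\to\infty$, then $H(\zeta)\to\infty$ as
$|\zeta|\to\infty$. Indeed, along a sequence on which $\zeta/|\zeta|$ converges
we have $|x\zeta|\to\infty$ on a set of positive $\nu$-measure, and Fatou's
lemma applies. In this case $g(H)$ has compact support.

The plan is to deform a pair $(h,\sigma)$ in such a way that $N_g$ decreases.
At the start $N_g$ is essentially at most $2^kL(g)$, and at the end it is
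$\tau^kE(g)$.

Let $\nabla_1$ and $\nabla_2$ denote differentiation with respect to $\theta$
and $\varphi$, and let $C$ be the adjugate matrix of $S$. Suppose that $h$ and
$\sigma$ are smooth. For fixed $\varphi$ the matrix $S$ is the Hessian of a
function of $\theta$, and for fixed $\theta$ it is the Hessian of a function of
$\varphi$. By Piola's identity the rows of $C$ are divergence free in each of
the two variables. If $g(H)$ has compact support and
$X_1,X_2:\C^k\to\R^k$ are smooth, integration by parts gives
\begin{equation}\label{eq:parts}
\int g(H)\tr\Big(C\sum_{j=1}^2\nabla_jX_j\Big)
=-\int g'(H)\sum_{j=1}^2\nabla_jH\cdot CX_j .
\end{equation}
The first lemma is a weighted version of Lelong's monotonicity formula.

\begin{lem}\label{lem:mono}
Let $h_t,\sigma_t:\C\to\R$ be jointly continuous for $t\ge0$ and jointly smooth
for $t>0$. Assume that $h_0\ge0$ and that $h_0(z)\to\infty$ as $|z|\to\infty$.
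Assume that for $t>0$ a smooth vector field $b_t:\C\to\R^2$ satisfies
\begin{gather}
\sigma|c|^2-2b\cdot c+\partial_th\ge0\quad\text{for all }c\in\R^2,
\label{eq:pos}\\
\partial_t\sigma=\dv(2b-\nabla h).\label{eq:flow}
\end{gather}
Then $N_g(h_t,\sigma_t)$ is non-increasing on $t\ge0$.
\end{lem}

\begin{IEEEproof}
By (\ref{eq:pos}) we have $\sigma\ge0$ and $\partial_th\ge0$. Hence $S$ and $C$
are positive semidefinite, and $g(H)$ is supported in a compact set that does
not depend on $t$. In particular $N_g$ is continuous at $t=0$.

Let $b^1,b^2$ be the components of $b$ and put
$B_j=\int b^j(x\zeta)\,x\dd\nu(x)$. Equation (\ref{eq:flow}) gives
$\partial_tS=\sum_j\nabla_j(2B_j-\nabla_jH)$. Since
$\partial_t\det S=\tr(C\,\partial_tS)$, Equation (\ref{eq:parts}) yields
\[
\frac{\mathrm d}{\mathrm dt}N_g=\int g'(H)\Big(\partial_tH\,\det S
-\sum_jB_j\cdot CB_j+\sum_j(\nabla_jH-B_j)\cdot C(\nabla_jH-B_j)\Big).
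\]
The last sum is non-negative and $g'\le0$, so it is enough to prove that
$\sum_jB_j\cdot CB_j\le\partial_tH\det S$. For $c_1,c_2\in\R^k$ apply
(\ref{eq:pos}) at the point $x\zeta$ with $c=(xc_1,xc_2)$ and integrate over
$x$. This gives
\[
\sum_j\left(2c_j\cdot B_j-c_j\cdot Sc_j\right)\le\partial_tH .
\]
The choice $c_j=(S+\varepsilon I)^{-1}B_j$ shows that
$\sum_jB_j\cdot(S+\varepsilon I)^{-1}B_j\le\partial_tH$. Multiply by
$\det(S+\varepsilon I)$ and let $\varepsilon\to0$.
\end{IEEEproof}

The second lemma is a special case of the Duistermaat--Heckman formula. We give
a direct proof.

\begin{lem}\label{lem:rad}
Let $\sigma$ be smooth, positive and radial, and assume that
$h(z)=\int_0^{|z|}\sigma(r)\,r\dd r$ tends to infinity with $|z|$. Then
$N_g(h,\sigma)=\tau^kE(g)$.
\end{lem}

\begin{IEEEproof}
The function $h(z)/|z|^2=\int_0^1\sigma(rz)\,r\dd r$ is smooth, and the planar
field $zh(z)/|z|^2$ has divergence $\sigma$. Define real fields $X_1,X_2$ by
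\[
X_1+iX_2=\int\frac{h(x\zeta)}{|x\zeta|^2}\,(x\zeta)\,x\dd\nu(x).
\]
Then $\sum_j\nabla_jX_j=S$ and $\theta\cdot X_1+\varphi\cdot X_2=H$. From
$\nabla h=\sigma z$ we get $\nabla_1H=S\theta$ and $\nabla_2H=S\varphi$.
Equation (\ref{eq:parts}) becomes
\[
k\int g(H)\det S=-\int g'(H)\,H\det S .
\]
Let $\mu$ be the image of $\det S\dd\theta\dd\varphi$ under $H$. The identity
holds for all cut-offs, so $(\ell\mu)'=k\mu$ in the sense of distributions.
Hence $\mu$ has a density proportional to $\ell^{k-1}$ on $\ell>0$. It has no
atom at $0$, because $H$ vanishes only at the origin. The matrix $S(0)$ is
positive definite, and
$H=\frac12(\theta\cdot S(0)\theta+\varphi\cdot S(0)\varphi)+o(|\zeta|^2)$.
Therefore $\mu([0,\ell])=(1+o(1))(\tau\ell)^k/k!$ as $\ell\to0$, which
determines the constant.
\end{IEEEproof}

The third lemma provides the deformation. Fix a smooth radial probability
density $\eta$ supported in the unit disc, and put
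$\eta_\varepsilon(z)=\varepsilon^{-2}\eta(z/\varepsilon)$. Define two radial
functions on $\C$ by
\[
\rho(r)=\begin{cases}3r^2/4,& r\le2,\\ 4\e^{r/2-1}-1,& r>2,\end{cases}
\qquad\qquad\kappa(r)=\frac{\rho'(r)}r .
\]

\begin{lem}\label{lem:def}
For each $\varepsilon>0$ there are functions
$h^\varepsilon_t,\sigma^\varepsilon_t$ that satisfy the conditions of Lemma
\ref{lem:mono} and have the following properties. With
$q(v+iw)=\int_0^w\sigma_0^\varepsilon(v+iw')\dd w'$,
\begin{equation}\label{eq:start}
h_0^\varepsilon(z)\ge\e^v-1-v+\frac{q(z)^2}{4\e^{v+\varepsilon}} .
\end{equation}
If $\delta>0$ is fixed, $\varepsilon=\delta\e^{-t}$ and $t\to\infty$, then for
every $z$
\begin{equation}\label{eq:end}
h_t^\varepsilon(\e^{-t}z)\to(\rho*\eta_\delta)(z),\qquad
\e^{-2t}\sigma_t^\varepsilon(\e^{-t}z)\to(\kappa*\eta_\delta)(z).
\end{equation}
\end{lem}

\begin{IEEEproof}
\emph{Construction.} For $a>0$ define a holomorphic function $F_a$ on the unit
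disc and a harmonic function $W_a$ on $\C$ by
\begin{align*}
F_a(u)&=2\ln\left(1+\sqrt a\,u\right),&W_a(z)&=1+2\re\e^{-z/2},&&a\le1,\\
F_a(u)&=2\ln(1+u)+\frac{2u}{1+u}\ln a,&W_a(z)&=4,&&a>1.
\end{align*}
For $a\le1$ the map $F_a$ is injective, and $W_a\ge2$ on its image. For $a>1$
use the variable $\omega=2u/(1+u)$. It ranges over the half-plane
$\re\omega\le1$ when $|u|\le1$ and $u\ne-1$, and
\[
F_a=-2\ln(1-\omega/2)+\omega\ln a .
\]
On this half-plane the derivative of the first term has positive real part and
modulus at most $2$. The first fact shows that $F_a$ is injective there,
boundary included. The second, together with $|\omega|\ge|u|$, shows that
\begin{equation}\label{eq:large}
|F_a(u)|\ge(\ln a-2)\,|u| .
\end{equation}
Put $D_{a,t}=F_a(\{|u|<\e^{-t}\})$. This domain contains $0$, and by
(\ref{eq:large}) it contains the disc $|z|<(\ln a-2)\e^{-t}$. With
$u=\e^{-t+i\alpha}$ we define
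\begin{align*}
h_t^\varepsilon(z)&=\int_0^\infty\Big(W_a(0)-\int_{D_{a,t}}W_a(z')\,
\eta_\varepsilon(z-z')\dd v'\dd w'\Big)\dd a-v,\\
\sigma_t^\varepsilon(z)&=\int_0^\infty\int_{-\pi}^\pi
W_a(F_a(u))\,\eta_\varepsilon(z-F_a(u))\dd\alpha\dd a,\\
b_t(z)&=\int_0^\infty\int_{-\pi}^\pi uF_a'(u)\,
W_a(F_a(u))\,\eta_\varepsilon(z-F_a(u))\dd\alpha\dd a\qquad(t>0).
\end{align*}
By (\ref{eq:large}) only a bounded range of $a$ contributes when $z$ and $t$
are bounded. Hence the three functions are smooth for $t>0$, and
$h^\varepsilon$ and $\sigma^\varepsilon$ are continuous up to $t=0$ by
dominated convergence.

\emph{Conditions (\ref{eq:pos}) and (\ref{eq:flow}).} The vector $uF_a'(u)$ is
an outer normal to $\partial D_{a,t}$. Its length is both the speed at which
the boundary moves inwards and the derivative of arc length with respect to
$\alpha$. Therefore the left side of (\ref{eq:pos}) equals
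\[
\int_0^\infty\int_{-\pi}^\pi|c-uF_a'(u)|^2\,W_a(F_a(u))\,
\eta_\varepsilon(z-F_a(u))\dd\alpha\dd a\ge0 .
\]
Next fix $z$ and $a$, put $\psi(z')=\eta_\varepsilon(z-z')$, and let
$\partial_{\mathbf n}$ be the outer normal derivative on $\partial D_{a,t}$.
The contributions of $a$ to $\partial_t\sigma$, to $\dv b$ and to $\Delta h$
are, respectively,
\[
-\oint\partial_{\mathbf n}(W_a\psi),\qquad-\oint W_a\,\partial_{\mathbf n}\psi,
\qquad-\int_{D_{a,t}}W_a\,\Delta\psi
=-\oint\left(W_a\,\partial_{\mathbf n}\psi-\psi\,\partial_{\mathbf n}W_a\right).
\]
The last equality is Green's formula for the harmonic function $W_a$. The first
expression is twice the second minus the third, which proves (\ref{eq:flow}).

\emph{The initial values.} We have
$h_0^\varepsilon=(h^*-v)*\eta_\varepsilon$ and
$\sigma_0^\varepsilon=\sigma^**\eta_\varepsilon$, where
\[
h^*=\int_0^\infty\left(W_a(0)-W_a\,1_{D_{a,0}}\right)\dd a
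\]
and $\sigma^*$ is the image of the measure
$W_a(F_a(\e^{i\alpha}))\dd\alpha\dd a$ under $F_a(\e^{i\alpha})$. We describe
them in new coordinates. For $y>0$ and $p\in\R$ put $R=(y^2+p^2)^{1/2}$ and
$\Phi(y,p)=v+iw$, where
\[
v=2\ln y,\qquad
w=\begin{cases}2\arcsin(p/2),& R\le2,\\[2pt]
2\arctan(p/y)+(p/y)\ln(R^2/4),& R\ge2 .\end{cases}
\]
The two formulas agree for $R=2$. For fixed $y$ the function $p\mapsto w$ is
odd, piecewise smooth with positive derivative, and onto $\R$. Thus $\Phi$ is a
homeomorphism from the half-plane $y>0$ onto $\C$, and we may regard $y$, $p$
and $R$ as functions of $z$. We claim that
\begin{equation}\label{eq:claim}
h^*\ge R^2-1,\qquad\qquad\sigma^*\le4\dd y\dd p .
\end{equation}

Consider first $a\le1$. We have
\[
1-|\e^{z/2}-1|^2=y\left(2\cos\frac w2-y\right),\qquad
W_a(z)=\frac1y\left(2\cos\frac w2+y\right).
\]
Hence $D_{1,0}=\{|w|<\pi,\ y<2\cos(w/2)\}=\{R<2\}$, and on this set
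$4\cos^2(w/2)=4-p^2$. A point of $D_{1,0}$ belongs to $D_{a,0}$ exactly when
$|\e^{z/2}-1|^2<a$. So for $R<2$ the range $a\le1$ contributes
\[
3-\left(2\cos\frac w2-y\right)\left(2\cos\frac w2+y\right)=R^2-1
\]
to $h^*$, and for $R\ge2$ it contributes $3$. The substitution
$y\e^{iw/2}-1=\sqrt a\,\e^{i\alpha}$ gives
$\mathrm d\alpha\dd a=y\dd y\dd w$. The part of $\sigma^*$ that comes from
$a\le1$ therefore lives on $\{R<2\}$ and equals
\[
\left(2\cos\frac w2+y\right)\dd y\dd w\le4\cos\frac w2\dd y\dd w=4\dd y\dd p .
\]

Now consider $a>1$. For $|\alpha|<\pi$,
\[
F_a(\e^{i\alpha})=2\ln\left(2\cos\frac\alpha2\right)+i\alpha
+\left(1+i\tan\frac\alpha2\right)\ln a
=\Phi\left(2\sqrt a\cos\frac\alpha2,\;2\sqrt a\sin\frac\alpha2\right).
\]
This part of $\sigma^*$ therefore lives on $\{R>2\}$ and equals
$4\dd\alpha\dd a=4\dd y\dd p$. The domain $D_{a,0}$ is connected, contains
$0=\Phi(1,0)$, and by injectivity does not meet the curve $R^2=4a$. Hence it
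lies in $\{R^2<4a\}$, and the range $a>1$ contributes at least $\max(R^2-4,0)$
to $h^*$. This proves (\ref{eq:claim}).

Since $4\dd y\dd p=2y\,(\partial p/\partial w)\dd v\dd w$, the measure
$\sigma^*$ has a density between $0$ and $2y\,\partial p/\partial w$. The
density is even in $w$. Its integral $q^*$ from $0$ to $w$ is odd in $w$ and
satisfies $|q^*|\le2y|p|$. As $\eta$ is radial, $q=q^**\eta_\varepsilon$. By
the Cauchy--Schwarz inequality and $y^2=\e^v$,
\[
q^2\le4\,(y^2*\eta_\varepsilon)\,(p^2*\eta_\varepsilon)
\le4\e^{v+\varepsilon}\,(p^2*\eta_\varepsilon).
\]
By (\ref{eq:claim}) and Jensen's inequality,
\[
h_0^\varepsilon\ge\e^v-1-v+p^2*\eta_\varepsilon .
\]
These two bounds give (\ref{eq:start}). The second also shows that
$h_0^\varepsilon$ is non-negative and tends to infinity with $|z|$, because
$|p|\to\infty$ when $v$ is bounded and $|w|\to\infty$.

\emph{The limit.} Let $\varepsilon=\delta\e^{-t}$. Then
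$\e^{-2t}\eta_\varepsilon(\e^{-t}z-z')=\eta_\delta(z-\e^tz')$, and
$\e^tF_a(\e^{-t+i\alpha})\to F_a'(0)\e^{i\alpha}$ uniformly in $\alpha$. By
(\ref{eq:large}) the range of $a$ that contributes at the point $\e^{-t}z$ is
bounded independently of $t$. By dominated convergence the two limits in
(\ref{eq:end}) exist. They are the convolutions of $\eta_\delta$ with the
function $\int_0^\infty W_a(0)\,1\{F_a'(0)\le|z|\}\dd a$ and with the image of
$W_a(0)\dd\alpha\dd a$ under $F_a'(0)\e^{i\alpha}$. The pair
$(W_a(0),F_a'(0))$ equals $(3,2\sqrt a)$ for $a\le1$ and $(4,2+2\ln a)$ for
$a>1$. So the function is $\rho$, and the measure is
$\rho'(r)\dd r\dd\alpha$, which has density $\kappa$.
\end{IEEEproof}

We now combine the lemmas. First take $t=0$ and fix $\theta$. The map
\[
\varphi\mapsto\xi=\int q(x\zeta)\,x\dd\nu(x)
\]
has the positive semidefinite Jacobian matrix $S$. It is injective on the set
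where $\det S>0$. Indeed, if $\xi(\varphi)=\xi(\varphi')$, then
$(\varphi'-\varphi)\cdot S(\varphi'-\varphi)$ vanishes on the segment between
the two points. Since $f''(\theta)=\int\e^{\theta x}xx^T\dd\nu(x)$, the
Cauchy--Schwarz inequality gives
$\xi\cdot f''(\theta)^{-1}\xi\le\int q(x\zeta)^2\e^{-\theta x}\dd\nu(x)$. By
(\ref{eq:start}),
\[
H\ge f(\theta)+\frac{\xi\cdot f''(\theta)^{-1}\xi}{4\e^\varepsilon}.
\]
Change variables from $\varphi$ to $\xi$, and then to
$s=(4\e^\varepsilon f''(\theta))^{-1/2}\xi$. Together with Lemma
\ref{lem:mono} this gives, for all $t$ and $\varepsilon$,
\[
N_g(h_t^\varepsilon,\sigma_t^\varepsilon)\le
N_g(h_0^\varepsilon,\sigma_0^\varepsilon)\le(4\e^\varepsilon)^{k/2}L(g).
\]
The value of $N_g$ is unchanged when $h(z),\sigma(z)$ are replaced by
$h(\e^{-t}z),\e^{-2t}\sigma(\e^{-t}z)$. Put $\varepsilon=\delta\e^{-t}$ and let
$t\to\infty$. By (\ref{eq:end}) and Fatou's lemma,
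\begin{equation}\label{eq:almost}
N_g(\rho*\eta_\delta,\kappa*\eta_\delta)\le2^kL(g).
\end{equation}

Let $0<\delta\le1$ and put
$\rho_\delta(r)=\int_0^r(\kappa*\eta_\delta)(r')\,r'\dd r'$. The numbers
$\tau\rho(r)$ and $\tau\rho_\delta(r)$ are the masses that $\kappa$ and
$\kappa*\eta_\delta$ give to the disc of radius $r$. Hence
$\rho_\delta(r)\ge\rho((r-\delta)_+)$, while
$(\rho*\eta_\delta)(r)\le\rho(r+\delta)$. The set of $\zeta$ with
$\int\rho((|x\zeta|-1)_+)\dd\nu(x)\le\ell_0$ is compact. By uniform continuity
there are numbers $\gamma_\delta\ge0$, tending to $0$ with $\delta$, such that
on this set
\[
\int(\rho*\eta_\delta)(x\zeta)\dd\nu(x)\le
\int\rho_\delta(|x\zeta|)\dd\nu(x)+\gamma_\delta .
\]
Outside the set the right side exceeds $\ell_0$. With
$g_\delta(\ell)=g(\ell+\gamma_\delta)$, Lemma \ref{lem:rad} therefore gives
\[
N_g(\rho*\eta_\delta,\kappa*\eta_\delta)\ge
N_{g_\delta}(\rho_\delta,\kappa*\eta_\delta)=\tau^kE(g_\delta).
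\]
Combining this with (\ref{eq:almost}) and letting $\delta\to0$, we obtain
(\ref{eq:local}).

It remains to remove the assumptions on $A$ and $\nu$. On $\Omega$ we have
$f''(\theta)=A+\int\e^{\theta x}xx^T\dd\nu(x)$. Write $A=\sum_ia_ia_i^T$ with
nonzero vectors $a_i$. Let $\tilde f_j$ be obtained from $f$ by restricting
$\nu$ to $1/j\le|x|\le j$, where it is finite. Let $f_j$ be obtained from
$\tilde f_j$ by replacing the quadratic term with
$\sum_ij^2(\cosh(\theta a_i/j)-1)$. This amounts to adding point masses $j^2/2$
at $\pm a_i/j$, so (\ref{eq:local}) holds for $f_j$ when $j$ is large. We have
$f_j\ge\tilde f_j$, and $\tilde f_j$ increases to $f$. For large $j$ the sets
$\{\tilde f_j\le\ell_0\}$ are compact, and they decrease to a subset of the
open set $\Omega$. Hence one of them is contained in $\Omega$. On that set
$f_j\to f$ and $f_j''\to f''$ boundedly, and (\ref{eq:local}) for $f$ follows
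by dominated convergence.

\subsection{Proof of Corollary \ref{cor:id}}

The following lemma takes care of the boundary, here and in the next proof.

\begin{lem}\label{lem:bd}
Let $c$ be a positive continuous function on $(0,\infty)$. If $J_n(x)\ge c(n)$
for all $n>0$ and all $x\in M$, then the same holds for all admissible $x$.
\end{lem}

\begin{IEEEproof}
Let $x$ be admissible, $x_0\in M$ and $\delta>0$. The point
$x'=(nx+\delta x_0)/(n+\delta)$ lies in $M$, and
$p_\beta(x')^{n+\delta}=p_\beta(x)^np_\beta(x_0)^\delta$. For every
$\beta'\in\Theta$ the assumption at $x'$ gives
\[
\hat p(x_0)^\delta\int_\Theta p_\beta(x)^n(\det I_\beta)^{1/2}\dd\beta
\ge c(n+\delta)\,p_{\beta'}(x)^n\,p_{\beta'}(x_0)^\delta .
\]
Let $\delta\to0$ and take the supremum over $\beta'$.
\end{IEEEproof}

Let $x\in M$. The value $J_n(x)$ does not depend on which element of the family
is used as base measure, so we may assume that $P_0=P^x$ and $\hat p(x)=1$. By
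the L\'evy--Khintchine formula for exponential moments \cite[Thm.~25.17]{Sato},
the function $f(\beta)=n(\ln Z(\beta)-\beta x)$ has the form required in
Theorem \ref{thm:poi}, with $\Omega=\Theta$. Since $\e^{-f}=p_\beta(x)^n$ and
$f''=nI_\beta$, we get $n^{d/2}J_n(x)\ge\pi^{d/2}$. Lemma \ref{lem:bd} extends
this to all admissible $x$. The case of equality follows from
$\int_0^\infty\e^{-n\lambda}\lambda^{-1/2}\dd\lambda=(\pi/n)^{1/2}$.

\subsection{Proof of Theorem \ref{thm:KT}}

By Lemma \ref{lem:bd} we may assume that $x\in M$, and as above that
$P_0=P^x$. Apply Theorem \ref{thm:poi} with $k=d+1$, $A=0$, and $\nu$ equal to
$n$ times the distribution of $(1,X)$ under $P_0$. Then
$\Omega=\R\times\Theta$ is open and
\[
f(\theta_0,\beta)=n\e^{\theta_0}Z(\beta)-n-n\theta_0-n\beta x .
\]
Put $\lambda=n\e^{\theta_0}Z(\beta)$. The Hessian of $f$ is $\lambda$ times the
second moment matrix of $(1,X)$ under $P_\beta$, so
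\[
\det f''=\lambda^{d+1}\det I_\beta,\qquad
\e^{-f}=\e^{n-\lambda}\left(\frac\lambda n\right)^np_\beta(x)^n .
\]
For fixed $\beta$ we have $\mathrm d\theta_0=\mathrm d\lambda/\lambda$, and the
theorem states that
\[
\left(\frac\e n\right)^n\Gamma\left(n+\frac{d+1}2\right)J_n(x)\ge\pi^{(d+1)/2}.
\]
This is the first inequality. The second is equivalent to
$\Gamma(n+\frac12)(\e/n)^n\le\sqrt\tau$. The left side is increasing by the
standard bound $(\ln\Gamma)'(n+\frac12)>\ln n$, and it tends to $\sqrt\tau$ by
Stirling's formula.

\subsection{Proof of Theorem \ref{thm:main}}

The product of $j$ copies of the family, each with its own parameter, is a
regular exponential family of dimension $jd$. Its conditional Jeffreys integral
at $(x,\dots,x)$ is $J_n(x)^j$. By Theorem \ref{thm:KT},
\[
J_n(x)^j\ge K_{n,jd}/\sqrt2 .
\]
The bound $(\ln\Gamma)'\le\ln$ and the concavity of the logarithm give
\[
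\ln\frac{\Gamma\left(n+\frac12+\frac{jd}2\right)}{\Gamma\left(n+\frac12\right)}
\le\frac{jd}2\ln\left(n+\frac{2+jd}4\right)
\le\frac{jd}2\left(\ln n+\frac{2+jd}{4n}\right).
\]
Therefore
\[
-\ln J_n(x)\le\frac d2\left(\ln\frac n\pi+\frac{2+jd}{4n}+\frac{\ln2}{jd}\right).
\]
Choose $j=\lceil\sqrt n/d\rceil$, so that $\sqrt n\le jd\le\sqrt n+d$. Since
$\frac14+\ln2<1$, we obtain
\[
-\ln J_n(x)\le\frac d2\left(\ln\frac n\tau+\ln2+\frac1{\sqrt n}
+\frac{d+2}{4n}\right),
\]
and (\ref{eq:new}) follows from (\ref{eq:reg}).

\subsection{Proof of Corollary \ref{cor:half}}

In view of Theorem \ref{thm:main} we need only the lower bound
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\left(C_n(x^m)-\frac d2\ln\frac n\tau\right)\ge\ln(J|x^m).
\end{equation}
It follows by the usual argument on compact sets \cite{Gru,TB}, which we recall.
Let $G\subset M$ be compact. For a sufficiently large $n_0$ every $x\in G$
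satisfies $n_0x=x_1+\dots+x_m+(n_0-m)x'$, with $x'$ in a fixed compact subset
of $M$. Then $p_\beta(x)^{n_0}$ is at most a constant times
$\prod_{i\le m}p_\beta(x_i)$, so $J_{n_0}$ is bounded on $G$. Consequently the
part of $J_n(x)$ that comes from outside a small ball around the maximum
likelihood parameter is exponentially small in $n$. Laplace's method gives
$J_n(x)=(\tau/n)^{d/2}(1+o(1))$ uniformly on $G$.

Suppose that $Q$ has regret at most $c$ on all extensions of length $n$. By
(\ref{eq:reg}), on the extensions with $\bar x\in G$ we have
\[
Q(x^n|x^m)\ge\e^{-c}\,(J|x^m)\left(\frac n\tau\right)^{d/2}(1+o(1))\,
Q_J(x^n|x^m).
\]
Integrate over these extensions. The left side gives at most $1$. By the law of
large numbers, the lower limit of $Q_J(\bar x\in G\mid x^m)$ is at least the
posterior probability, given $x^m$, that the mean lies in the interior of $G$.
Letting $G$ increase to $M$ proves (\ref{eq:lower}).

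For the multinomial family with $m=0$ the minimax regret is
$\frac d2\ln\frac n\tau+\ln J+o(1)$ \cite{XB}. By Example \ref{ex:KT} the regret
of $Q_J$ on a constant sequence is
$\ln J-\ln K_{n,d}=\frac d2\ln\frac n\pi+\ln J+o(1)$. The difference tends to
$\frac d2\ln2$.

\end{document}
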